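# Baire Class and Stability of the Primal Solutions of a General Discounted Dynamic Program

Claude

*Autonomous unpublished manuscript*

**Summary.** Heilmann [7] proved that the primal linear program of a discounted Borel dynamic program with bounded reward always has a Borel solution, although the value function need not be Borel. We determine how regular this solution can be. If the reachable state distributions are dominated by one measure, it can be chosen of Baire class 2 and continuous as a function of the reward. In every other model, no countable Baire class contains even approximate solutions for all rewards.

Suppose in addition that all actions are admissible in every state and that only countably many states are atoms of the transition law. Then the failure of domination has two stronger consequences. The lower bound holds already for three-valued rewards of Baire class 2, and there is a reward at which every choice of solutions is discontinuous.

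## 1. The Dynamic Programming Model

We use the decision model of [7], with the reward regarded as a variable. The state space $S$ and the action space $A$ are Polish, and "measurable" means Borel. Every SB-space carries a Polish topology, which we fix in order to speak of Baire classes. The measurable set $D\subset S\times A$ of admissible pairs contains the graph of a measurable map from $S$ to $A$. Further, $p$ is the initial distribution, $q$ is a transition probability from $D$ to $S$, and $\beta\in(0,1)$ is the discount factor. We put $b=1/(1-\beta)$.

A policy $\pi$ is a transition probability from $S$ to $A$ with $\pi(s,D_s)=1$. It determines a law $P_\pi$ of the state-action process $((\zeta_n,\alpha_n),n\in\mathbb N)$.

Let $\mathfrak P$ be the set of all laws on $(S\times A)^{\mathbb N}$ under which $\zeta_1$ has distribution $p$, all $(\zeta_n,\alpha_n)$ lie in $D$, and $q(\zeta_n,\alpha_n,\cdot)$ is the conditional distribution of $\zeta_{n+1}$ given the past. This set contains every $P_\pi$. It is Borel in the weak topology, being defined by countably many equations between integrals (cf. [12]).

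A measurable set $N\subset S$ is *negligible* if $P_\pi(\zeta_n\in N)=0$ for all $\pi$ and $n$. The model is *dominated* if there is a probability measure on $S$ all of whose measurable null sets are negligible. This holds if all $q(s,a,\cdot)$ have densities with respect to one $\sigma$-finite measure. It also holds if $A$ is countable, as is seen from a policy giving positive weight to every admissible action.

Sections of sets are denoted by subscripts. A Cantor set is a homeomorphic copy of $C=\{0,1\}^{\mathbb N}$.

## 2. The Linear Programming Model

Let $E$ and $F$ be the spaces of bounded measurable functions on $S$ and on $D$, with the supremum norm. Put
$$Qv(s,a)=\int q(s,a,dt)\,v(t),\qquad Lv(s,a)=v(s)-\beta Qv(s,a).$$
The primal program for the reward $r\in F$ is

$(\mathrm P_r)$  For $v\in E$: $\quad\int v\,dp=\mathrm{Min}!,\qquad Lv\ge r.$

Its value is denoted by $\sigma(r)$.

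**Theorem 1** ([7], Theorem 13). *$(\mathrm P_r)$ is solvable for every $r\in F$.*

For $1\le\xi<\omega_1$, let $E_\xi$ be the closed subspace of $E$ formed by the functions of Baire class $\xi$. These are the functions for which preimages of closed sets are of class $\mathbf\Pi^0_{\xi+1}$ ([9], 24.3). Put
$$\sigma_\xi(r)=\inf\Big\{\int v\,dp:\ v\in E_\xi,\ Lv\ge r\Big\}.$$
We ask whether Theorem 1 remains true with some $E_\xi$ in place of $E$, and whether the solution can be chosen continuously in $r$.

The natural candidate is the value function $V_r$. It is the fixed point of the monotone contraction $v\mapsto\sup_{a\in D_s}(r+\beta Qv)(s,a)$ on the bounded upper semianalytic functions, and it is universally measurable ([12]; [1], Chap. 9). In particular,
$$LV_r\ge r,\qquad \|V_r-V_{r'}\|\le b\|r-r'\|,\qquad V_r\le v\ \text{ for every feasible }v.\tag{2.1}$$
Under the usual continuity and compactness assumptions, $V_r$ is measurable and solves the program (cf. [8], Chap. 6).

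Without such assumptions, Blackwell [2] showed that $V_r$ need not be measurable. This gives no lower bound for $(\mathrm P_r)$, whose solutions may exceed $V_r$ at states which are not visited. Dellacherie [4] obtained Borel excessive majorants in analytic gambling houses by a separation argument. Yu [13] proved linear programming duality for discontinuous average cost models with countable action spaces. These results concern existence and duality. I know of no earlier lower bound for the Baire class of the solutions, or of any result on their instability.

**Lemma 2.** *Let $v$ be feasible for $(\mathrm P_r)$, let $P\in\mathfrak P$, and let $n\in\mathbb N$.*

(i) $\displaystyle\int v\,dp\ge \mathbb E_P\Big[\sum_{k<n}\beta^{k-1}r(\zeta_k,\alpha_k)+\beta^{n-1}v(\zeta_n)\Big]$.

(ii) *If every state has an admissible action with nonnegative reward, then $v\ge0$, and hence $v(s)\ge r(s,a)$ on $D$.*

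(iii) *If $v\ge0$ and $\int v\,dp=0$, then $v(\zeta_n)=0$ $P$-almost surely on the event $\{r(\zeta_k,\alpha_k)\ge0\text{ for all }k<n\}$.*

*Proof.* For (i), multiply $Lv(\zeta_k,\alpha_k)\ge r(\zeta_k,\alpha_k)$ by $\beta^{k-1}$, take expectations and sum. In (ii) we have $\inf v\ge\beta\inf v$. For (iii), note that $v(\zeta_1)=0$ almost surely. If $v(\zeta_k)=0$ and $r(\zeta_k,\alpha_k)\ge0$, then $Qv(\zeta_k,\alpha_k)=0$, so the assertion follows by induction. ∎

We shall use the following standard facts.

**Lemma 3.** *Let $X,Y$ be Polish spaces and let $W\subset X\times Y$ be measurable.*

a) ([9], 18.1, 21.10) *For each finite measure $m$ on $X$, the projection of $W$ to $X$ is $m$-measurable, and there is a measurable map $f$ with $f(x)\in W_x$ for $m$-almost all $x$ in this projection.*

b) ([9], 18.7) *If $(m_x)$ is a measurable family of probability measures on $Y$, there is a measurable map $f$ on the measurable set $\{x:m_x(W_x)>0\}$ with $f(x)\in W_x$.*

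c) ([9], 22.3) *If $X$ is uncountable and $\xi<\omega_1$, there is a measurable $U\subset X\times Y$ such that every $\mathbf\Pi^0_{\xi+1}$ subset of $Y$ is a section $U_x$. We call $U$ universal.*

d) ([9], 13.6, 14.2, 14.3) *Every uncountable measurable subset of $X$ contains a Cantor set and an analytic set which is not measurable. If $Y$ is uncountable, every analytic subset of $X$ is the projection of a $G_\delta$ subset of $X\times Y$.*

e) (Kuratowski–Ulam and Mycielski; [9], 8.41, 19.1) *If $X=Y$ is a Cantor set and all $W_x$ are countable, there is a Cantor set $T\subset X$ with $(x,x')\notin W$ for all distinct $x,x'\in T$.*

## 3. Dominated Models

Let the model be dominated. By the theorem of Halmos and Savage [6], a dominated family of probability measures has a countable subfamily with the same common null sets. We may therefore fix a probability measure $\mu$ whose measurable null sets are exactly the negligible sets. For measurable $N\subset S$ put
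$$N'=\{s:\ q(s,a,N)>0\text{ for some }a\in D_s\}.$$

**Lemma 4.** *If $N$ is measurable and $\mu(N)=0$, then $\mu(N')=0$. Moreover, there is an $h\in E_2$ with*
$$0\le h\le b,\qquad h=0\ \ \mu\text{-a.e.},\qquad Lh(s,a)\ge1_N(s)\ \text{ on }D.$$

*Proof.* Suppose that $\mu(N')>0$. Then $P_\pi(\zeta_n\in N')>0$ for some $\pi$ and $n$. Lemma 3a) gives a measurable $f$, which we may take admissible everywhere, such that $\mathbb E_{P_\pi}\,q(\zeta_n,f(\zeta_n),N)>0$. Under the policy $(\pi+\delta_f)/2$, the probability of $\{\zeta_{n+1}\in N\}$ is at least $2^{-n}$ times this expectation. This is impossible because $N$ is negligible.

We can thus choose $\mu$-null $G_\delta$ sets $N_0\supset N$ and $N_{k+1}\supset N_k'$. The uniformly convergent series $h=\sum_{k\ge0}\beta^k1_{N_k}$ belongs to $E_2$. Since $Q1_{N_k}(s,a)\le1_{N_{k+1}}(s)$, we get
$$Lh\ge\sum_{k\ge0}\beta^k(1_{N_k}-\beta1_{N_{k+1}})=1_{N_0}.\qquad∎$$

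**Theorem 5.** *If the model is dominated, there is a continuous map $r\mapsto v_r$ from $F$ to $E_2$ such that $v_r$ is optimal for $(\mathrm P_r)$ for every $r$.*

*Proof.* The set
$$\Phi(r)=\{v\in E_2:\ Lv\ge r,\ v=V_r\ \mu\text{-a.e.}\}$$
is closed and convex. Its elements are optimal, by (2.1) and $p\ll\mu$. Let $v\in\Phi(r)$, $r'\in F$ and $\varepsilon=\|r-r'\|$. We construct $v'\in\Phi(r')$ with $\|v-v'\|\le3b^2\varepsilon$.

Every bounded $\mu$-measurable function agrees almost everywhere with a function of class 2 having the same bounds. Hence there is a $u\in E_2$ with $\|u-v\|\le b\varepsilon$ and $u=V_{r'}$ outside a measurable null set $N$. Everywhere on $D$,
$$Lu\ge r-(1+\beta)b\varepsilon\ge r'-2b\varepsilon .$$
For $s\notin N\cup N'$ we have $Lu(s,a)=LV_{r'}(s,a)\ge r'(s,a)$ for all $a\in D_s$. Apply Lemma 4 to a measurable null set containing $N\cup N'$. Then $v'=u+2b\varepsilon h$ has the required properties.

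As $0\in\Phi(0)$, all $\Phi(r)$ are nonempty, and $\Phi$ is lower semicontinuous. Michael's theorem ([11], Theorem 3.2″) states that a lower semicontinuous map from a metric space to the nonempty closed convex subsets of a Banach space has a continuous selection. This proves the assertion. ∎

## 4. Models Which Are Not Dominated

We first show that such a model can be steered into each of a continuum of disjoint compact sets. The argument comes from the theory of thin capacities of Dellacherie and Mokobodzki (cf. [10], Sect. 3).

**Lemma 6.** *If the model is not dominated, there are $n\in\mathbb N$, $\delta>0$, a compact set $K\subset S$, a continuous map $\varphi:K\to C$, and a measurable family $(P_x)_{x\in C}$ in $\mathfrak P$ such that, with $K_x=\varphi^{-1}(x)$,*
$$P_x(\zeta_n\in K_x)\ge\delta\qquad\text{for all }x\in C.$$

*Proof.* Assume first that every disjoint family of non-negligible measurable sets is countable. Let $m$ be one of the distributions $P_\pi(\zeta_k\in\cdot)$. Remove from $S$ the union of a maximal disjoint family of non-negligible $m$-null sets. The remaining set $S_m$ has $m(S_m)=1$, and its measurable $m$-null subsets are negligible.

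Now take a maximal disjoint family $(B_i)$ of non-negligible measurable sets, each contained in some $S_{m_i}$. The complement of $\bigcup B_i$ is negligible, since otherwise its intersection with some $S_m$ could be added to the family. Thus every measurable null set of $\sum2^{-i}m_i$ is negligible, contrary to the hypothesis.

So there are uncountably many disjoint non-negligible sets. By inner regularity they may be taken compact. Consequently, for some $n$ and $\delta>0$, the set
$$\Omega=\{(P,J):\ P\in\mathfrak P,\ J\subset S\text{ compact},\ P(\zeta_n\in J)\ge\delta\}$$
has an uncountable subset $\Omega_0$ whose second coordinates are pairwise disjoint. The set $\Omega$ is Borel in the product of the weak and the Vietoris topologies. Give it a finer Polish topology and a complete metric. After discarding countably many points, we may assume that $\Omega_0$ has no isolated points.

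Disjointness of two compact sets is an open condition. We can therefore choose open sets $O_t$ meeting $\Omega_0$, indexed by the finite binary words $t$, with the following properties:

- $\overline{O_{t0}}\cup\overline{O_{t1}}\subset O_t$ and $\operatorname{diam}O_t\le2^{-|t|}$;
- $J\cap J'=\emptyset$ whenever $(P,J)\in O_{t0}$ and $(P',J')\in O_{t1}$.

The branches define a continuous map $x\mapsto(P_x,K_x)$ from $C$ to $\Omega$, and the $K_x$ are pairwise disjoint. Their union $K$ is compact. The map $\varphi$ which equals $x$ on $K_x$ has a closed graph and is therefore continuous. ∎

The next proof uses the diagonal argument by which Cichoń and Pawlikowski [3] showed that the planar Borel sets with null sections have no base of bounded Borel class. Elekes and Vidnyánszky [5] use a related argument for Haar null sets.

**Theorem 7.** *If the model is not dominated, there is a $\gamma>0$ such that for every $1\le\xi<\omega_1$ some $r\in F$ with $\|r\|\le1$ satisfies $\sigma_\xi(r)\ge\sigma(r)+\gamma$.*

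*Proof.* Take the objects of Lemma 6 and a universal set $U\subset C\times S$. Put
$$Y=\{x:P_x(\zeta_n\in K_x\setminus U_x)>0\},\qquad w=1_{\varphi^{-1}(Y)},\qquad r=Lw.$$
If $v$ is feasible for $(\mathrm P_r)$, then $v-w$ is feasible for $(\mathrm P_0)$, so $v\ge w$ by Lemma 2(ii). Hence $\sigma(r)=\int w\,dp$.

Let $v\in E_\xi$ be feasible, and choose $x$ with $U_x=\{v\ge1\}$. If $x\in Y$, then $K_x\subset U_x$, which contradicts the definition of $Y$. So $x\notin Y$. It follows that $w=0$ on $K_x$, and that $v(\zeta_n)\ge1$ $P_x$-almost surely on $\{\zeta_n\in K_x\}$. Lemma 2(i) gives $\int(v-w)\,dp\ge\beta^{n-1}\delta$. ∎

## 5. Rewards of Baire Class 2

In Theorem 7 the class of the reward grows with $\xi$. We now keep it fixed. In this section and the next, the model is not dominated and satisfies

**(N)** $D=S\times A$, and there is a countable set $S_0\subset S$ such that $q(s,a,\{t\})=0$ for all $(s,a)$ and all $t\notin S_0$.

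Since the model is not dominated, $A$ is uncountable. Fix $a_0\in A$ and define the finite kernels
$$q_0(s,\cdot)=q(s,a_0,\cdot),\qquad R=\sum_{k\ge0}\beta^kq_0^k,\qquad m(s,a,\cdot)=\int q(s,a,dt)\,R(t,\cdot).$$

Take the objects of Lemma 6. The space $C$ splits into uncountably many disjoint Cantor sets. All but countably many of them have a preimage under $\varphi$ which misses $S_0$ and is null for $\int p(ds)R(s,\cdot)$. Replacing $C$ by such a set and $K$ by its preimage, we obtain
$$\int R(s,K)\,p(ds)=0,\qquad m(s,a,\{t\})=0\quad\text{for }t\in K,\ (s,a)\in D.\tag{5.1}$$

The atomless part $\kappa^c$ of a finite measure $\kappa$ on $C$ is its restriction to $\{x:\kappa(\{x\})=0\}$. It depends measurably on $\kappa$, because $(\kappa,x)\mapsto\kappa(\{x\})$ is measurable.

**Lemma 8.** *Let $\Lambda$ be a weakly compact set of finite atomless measures on $C$. Every uncountable measurable subset of $C$ contains a Cantor set which is null for all $\lambda\in\Lambda$.*

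*Proof.* The largest $\lambda$-measure of a cylinder of length $k$ is continuous in $\lambda$ and decreases to $0$. By Dini's theorem the convergence is uniform on $\Lambda$.

Choose a Cantor set $C_0$ in the given set. At stage $j$ select $2^j$ disjoint cylinders meeting $C_0$, two inside each cylinder of the preceding stage. Take them so long that each has measure at most $4^{-j}$ for all $\lambda\in\Lambda$. The resulting Cantor set lies in $C_0$ and has measure at most $2^{-j}$ for every $j$. ∎

**Theorem 9.** *Let the model satisfy* (N) *and not be dominated. Then there is a $\gamma>0$ such that for every $1\le\xi<\omega_1$ there is a reward $r$ with the following properties.*

(i) *$r$ takes values in $\{1,0,-\beta b\}$, and all sets $\{r\ge c\}$ are $G_\delta$. In particular, $r$ is of Baire class 2.*

(ii) *$\sigma(r)=0$, and the policy which always chooses $a_0$ is optimal for $p$.*

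(iii) *$\sigma_\xi(r)\ge\gamma$.*

*Proof.* We shall put a bonus on a set which can be reached only by paying a penalty, but all of whose supersets of class $\mathbf\Pi^0_{\xi+1}$ can be reached at little cost.

Put $\gamma=\beta^{n-1}\delta/2$ and $\varepsilon=\gamma/(\beta b)$. Let $\kappa_{s,a}$ be the image under $\varphi$ of the restriction of $m(s,a,\cdot)$ to $K$. Consider the finite measure
$$\rho=\int_C\sum_{k<n}P_x\big((\zeta_k,\alpha_k)\in\cdot\,\big)\,dx$$
on $S\times A$, where $dx$ is the coin tossing measure. By Lusin's theorem there is a compact set $H$ with $\rho(D\setminus H)\le\varepsilon/2$ on which $(s,a)\mapsto\kappa^c_{s,a}$ is weakly continuous. The inequality
$$\sum_{k<n}P_x\big((\zeta_k,\alpha_k)\notin H\big)\le\varepsilon\tag{5.2}$$
holds on a measurable set of $x$ of measure at least $1/2$. By Lemma 8, this set contains a Cantor set $T$ with $\kappa^c_{s,a}(T)=0$ for all $(s,a)\in H$.

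Given $\xi$, let $U\subset T\times S$ be universal, and put
$$Y=\{x\in T:P_x(\zeta_n\in K_x\setminus U_x)>0\}.$$
Lemma 3b) gives a measurable map $y$ on $Y$ with $y(x)\in K_x\setminus U_x$. The set
$$X=y(Y)=\{s\in K:\ \varphi(s)\in Y,\ y(\varphi(s))=s\}$$
is measurable and meets each $K_x$ in at most one point.

For $(s,a)\in H$, the restriction of $m(s,a,\cdot)$ to $\varphi^{-1}(T)$ is carried by countably many of the sets $K_x$. By (5.1) it has no atoms. Hence
$$m(s,a,X)=0\qquad\text{for all }(s,a)\in H.\tag{5.3}$$

Choose a $G_\delta$ set $G\subset S\times A$ with projection $X$, and let $H^*$ be the closed set $H\cup(S\times\{a_0\})$. Define
$$r=1\ \text{ on }G,\qquad r=0\ \text{ on }H^*\setminus G,\qquad r=-\beta b\ \text{ elsewhere}.$$
Then (i) holds. By Lemma 2(ii), every feasible $v$ is nonnegative and is at least $1$ on $X$.

To prove (ii), put $Z=\{s:R(s,X)=0\}$. This set is disjoint from $X$, and $p(Z)=1$ by (5.1). If $s\in Z$ and $(s,a)\in H^*$, then $q(s,a,Z)=1$. For $a=a_0$ this follows from the definition of $R$, and for $(s,a)\in H$ from (5.3).

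The function $v_0=b\,1_{S\setminus Z}$ is feasible. Indeed, $Lv_0(s,a)\ge1$ for $s\notin Z$. For $s\in Z$ we have $(s,a)\notin G$, with $Lv_0(s,a)=0$ on $H^*$ and $Lv_0(s,a)\ge-\beta b$ otherwise. So $\sigma(r)=0$. By Lemma 2(i) no policy has a positive expected return, while the constant action $a_0$ has a nonnegative one.

To prove (iii), let $v\in E_\xi$ be feasible, and choose $x\in T$ with $U_x=\{v\ge1\}\supset X$. Then $x\notin Y$, since otherwise $y(x)\in X\setminus U_x$. Therefore $P_x(v(\zeta_n)\ge1)\ge\delta$. Lemma 2(i) and (5.2) give
$$\int v\,dp\ge\beta^{n-1}\delta-\beta b\,\varepsilon=\gamma.\qquad∎$$

*Remark.* If $A$ is not $\sigma$-compact, it contains a closed copy of $\mathbb N^{\mathbb N}$ ([9], 7.10). Then $G$ can be taken closed, and $r$ is upper semicontinuous.

## 6. Instability of the Solutions

We keep the assumptions of Section 5, the kernels $R$ and $m$, and the normalization (5.1). The following variant of Mycielski's theorem is needed.

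**Lemma 10.** *For every measurable family $(\kappa_x)_{x\in C}$ of finite measures on $C$, there is a Cantor set $T$ with $\kappa_x(T\setminus\{x\})=0$ for all $x\in T$.*

*Proof.* By Lusin's theorem, $x\mapsto\kappa_x^c$ is continuous on an uncountable compact set $C_1$. By Lemma 8, some Cantor set $C_2\subset C_1$ is null for all $\kappa_x^c$ with $x\in C_1$. Apply Lemma 3e) to $\{(x,x')\in C_2\times C_2:\kappa_x(\{x'\})>0\}$. ∎

**Theorem 11.** *Let the model satisfy* (N) *and not be dominated. Then there is an $r\in F$ with the following property. For every $v$ feasible for $(\mathrm P_r)$ and every $\varepsilon>0$, there is an $r'\in F$ with $\|r-r'\|\le\varepsilon$ such that every solution $v'$ of $(\mathrm P_{r'})$ satisfies $\|v-v'\|\ge1$.*

*Proof.* Apply Lemma 10 to $\kappa_x=\sum_{k<n}\mathbb E_{P_x}\,m(\zeta_k,\alpha_k,\varphi^{-1}(\cdot))$. This gives a Cantor set $T$ such that, for $x\in T$ and $k<n$,
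$$m\big(\zeta_k,\alpha_k,\varphi^{-1}(T\setminus\{x\})\big)=0\qquad P_x\text{-almost surely}.\tag{6.1}$$

*Construction of $r$.* Choose disjoint Cantor sets $C_j\subset T$, $j\in\mathbb N$. For $x\in C_j$ and $O$ in a countable base of $S$, consider the event
$$\Gamma(x,O)=\{\zeta_n\in K_x\cap O,\ \ m(\zeta_k,\alpha_k,O)\le1/j\text{ for all }k<n\}.$$
By (5.1), the measures $m(\zeta_k,\alpha_k,\cdot)$ have no atoms in $K$. Thus, for fixed $x$, these events cover $\{\zeta_n\in K_x\}$, and one of them has positive $P_x$-probability. So there is a basic set $O_j$ for which the measurable set
$$T_j=\{x\in C_j:\ P_x(\Gamma(x,O_j))>0\}$$
is uncountable. Choose an analytic set $Y_j\subset T_j$ which is not measurable, and put
$$B=\bigcup_j\big(O_j\cap\varphi^{-1}(T_j)\big),\qquad X=\bigcup_j\big(O_j\cap\varphi^{-1}(Y_j)\big).$$
The set $B$ is measurable. The set $X$ is analytic, so it is the projection of a measurable set $G\subset S\times A$.

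For measurable $W\subset S$ let $w_W(s)=b\min\{1,R(s,W)\}$. Then
$$0\le w_W\le b,\quad w_W=b\text{ on }W,\quad Lw_W(s,a_0)\ge0,\quad Qw_W(s,a)\le b\,m(s,a,W).\tag{6.2}$$
Define
$$r=1\ \text{ on }G,\qquad r=0\ \text{ on }(S\times\{a_0\})\setminus G,\qquad r=-\beta Qw_B\ \text{ elsewhere}.$$

*Construction of $r'$.* Let $v$ be feasible for $(\mathrm P_r)$. By Lemma 2(ii), $v\ge1$ on $X$. Fix $j$ with $\beta b/j\le\varepsilon$. The set of those $x\in T_j$ for which
$$v(\zeta_n)\ge1\qquad P_x\text{-almost surely on }\Gamma(x,O_j)\tag{6.3}$$
is measurable and contains $Y_j$. Since $Y_j$ is not measurable, (6.3) also holds for some $x\in T_j\setminus Y_j$. Fix this $x$ and put $W=B\setminus K_x$. Then
$$X\subset W\subset\varphi^{-1}(T\setminus\{x\}),\qquad B\subset W\cup O_j .$$
Let
$$H=\{(s,a):\ m(s,a,W)=0,\ m(s,a,O_j)\le1/j\}.$$
Define $r'=\max\{r,0\}$ on $H$ and $r'=r$ elsewhere. On $H$ we have $m(s,a,B)\le1/j$, so (6.2) gives $\|r-r'\|\le\beta b/j\le\varepsilon$.

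*The solutions of $(\mathrm P_{r'})$.* The function $w_W$ is feasible for $(\mathrm P_{r'})$:

- on $G$ we have $s\in W$, so $Lw_W\ge b-\beta b=1$;
- on $S\times\{a_0\}$ and on $H$ we have $Lw_W\ge0$, by (6.2);
- elsewhere, $Lw_W\ge-\beta Qw_W\ge-\beta Qw_B=r'$.

By (5.1), $\int w_W\,dp=0$. Hence, by Lemma 2(ii), every solution $v'$ of $(\mathrm P_{r'})$ satisfies $v'\ge0$ and $\int v'\,dp=0$.

By (6.1), $P_x$-almost surely on $\Gamma(x,O_j)$, all pairs $(\zeta_k,\alpha_k)$ with $k<n$ lie in $H$, where $r'\ge0$. Lemma 2(iii) gives $v'(\zeta_n)=0$ almost surely on this event. The event has positive probability, so (6.3) yields $\|v-v'\|\ge1$. ∎

Theorems 5, 7, 9 and 11 together give

**Corollary 12.** *In every model the following statements are equivalent:*

(i) *The model is dominated.*

(ii) *For every $r\in F$, $(\mathrm P_r)$ has a solution of Baire class 2.*

(iii) *There is a $\xi<\omega_1$ with $\sigma_\xi(r)=\sigma(r)$ for all $r\in F$.*

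*Under* (N) *they are also equivalent to each of the following:*

(iv) *There is a $\xi<\omega_1$ with $\sigma_\xi(r)=\sigma(r)$ for all $r\in F$ of Baire class 2.*

(v) *There is a continuous map from $F$ to $E$ which assigns to each $r$ a solution of $(\mathrm P_r)$.*

## 7. Examples and Sharpness

**Example 1 (additive noise).** Let $S=\mathbb R^d$, let $A\subset\mathbb R^d$ be closed with nonempty interior, and let $D=S\times A$. Suppose that
$$\zeta_{k+1}=g(\zeta_k)+\alpha_k+\eta_k,$$
where $g$ is measurable and the disturbances $\eta_k$ are independent with law $\lambda$. For every $p$, *the model is dominated if and only if $\lambda$ is absolutely continuous.*

Sufficiency is clear. Conversely, suppose that $\mu$ dominates. Choose a small ball $O$ with $p(g^{-1}(O))>0$. For all $t$ in a suitable ball, the action $t-g(s)$ is admissible for every $s\in g^{-1}(O)$. Hence $\delta_t*\lambda\ll\mu$ for these $t$. Let $N$ be a Lebesgue null set carrying the singular part of $\mu$. By Fubini's theorem, $(\delta_t*\lambda)(N)=0$ for almost all $t$. For such a $t$ in the ball, $\delta_t*\lambda$ is absolutely continuous, and hence so is $\lambda$.

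Thus Theorem 5 applies to every noise with a density, and Theorems 9 and 11 apply to every atomless noise without one.

Next we determine the largest possible gap.

**Theorem 13.** *In every model, $0\le r\le1$ implies $\sigma_2(r)\le\sigma(r)+\beta/(1-\beta)$. There is a model with compact $S$ and $A$ and weakly continuous, atomless $q$ in which, for every $2\le\xi<\omega_1$, the indicator $r$ of some $G_\delta$ set satisfies*
$$\sigma(r)=0,\qquad\sigma_\xi(r)=\beta/(1-\beta).$$

*Proof.* Choose $u\in E_2$ with $\sup_ar(s,a)\le u(s)\le1$, the first inequality being an equality $p$-almost everywhere. To obtain $u$, take a version of class 2 and raise it to $1$ on a null $G_\delta$ set. Then $u+\beta b$ is feasible, and $\int u\,dp\le\sigma(r)$ by Lemma 2(ii).

For the second assertion, let $S=A=[0,1]^2$ and $D=S\times A$. With $\ell$ denoting Lebesgue measure on $[0,1]$, put $p=\ell\otimes\ell$ and $q(s,a,\cdot)=\delta_{a_1}\otimes\ell$. Let $U\subset[0,1]\times S$ be universal, and put
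$$Y=\{x:\ \ell\{t:(x,t)\notin U_x\}>0\}.$$
Following the idea of [3], choose a measurable map $y$ on $Y$ with $(x,y(x))\notin U_x$. Its graph $X\subset S$ is the projection of a $G_\delta$ set $G\subset S\times[0,1]$. Put $r(s,a)=1_G(s,a_2)$. Since $Q1_X=0$, the function $1_X$ is feasible, and $\sigma(r)=0$.

Let $v\in E_\xi$ be feasible and put $c=\sup_x\int v(x,t)\,dt$. Then $v\ge\beta c$ on $S$ and $v\ge1+\beta c$ on $X$. Choose $x$ with $U_x=\{v\ge1+\beta c\}$. As $X\subset U_x$, we have $x\notin Y$. Hence $c\ge1+\beta c$, that is, $c\ge b$. It follows that $\int v\,dp\ge\beta b$. ∎

**Example 2 (class 2 cannot be lowered in Theorem 5).** Let $S=[0,1]$, let there be a single action, and let $p=q(s,\cdot)=\ell$. Take $r=1_B$, where $B$ and its complement both have positive measure in every interval. Every solution equals $1_B+\beta b\,\ell(B)$ almost everywhere. It therefore has no point of continuity and is not of class 1.

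*Remark.* The class of the rewards in Theorem 9 cannot in general be lowered either. Let $S$ and $A$ be $\sigma$-compact, let $D=S\times A$, and let $q$ be weakly continuous. Consider the bounded functions $f$ for which all sets $\{f>c\}$ are $F_\sigma$. They are the bounded increasing limits of sequences of bounded upper semicontinuous functions. This family contains the bounded functions of class 1 and is contained in class 2. It is preserved by sums, uniform limits, the operator $\beta Q$, and suprema over $A$, the last because projections of $\sigma$-compact sets are $\sigma$-compact. By value iteration, $V_r\in E_2$ for every reward of class 1.

So in such a model, if (N) holds and domination fails, class 2 suffices for all rewards of class 1, whereas no countable class suffices for the rewards of class 2.

**Example 3 (the condition on atoms cannot be omitted).** Let $S=[0,1]\cup\{2,3\}$, $A=[0,1]$, $D=S\times A$ and $p=\delta_2$. In state $2$, action $a$ leads to state $a$. All other states lead to $3$. This model is not dominated. For any $r\in F$, however, a solution of $(\mathrm P_r)$ is given by
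$$v(2)=V_r(2),\qquad v(3)=V_r(3),\qquad v(s)=\big(V_r(2)-r(2,s)\big)/\beta\quad(0\le s\le1).$$
The constraints at state $2$ hold with equality. The others hold because $v\ge V_r$, with equality at the successor state $3$. This solution is Lipschitz in $r$, and its Baire class is at most that of $r$.

Hence (iv) and (v) of Corollary 12 do not imply domination in general. We do not characterize these two properties for models which violate (N).

## References

1. Bertsekas, D.P., Shreve, S.E.: Stochastic Optimal Control: The Discrete Time Case. New York: Academic Press 1978
2. Blackwell, D.: Discounted dynamic programming. Ann. Math. Statist. **36**, 226–235 (1965)
3. Cichoń, J., Pawlikowski, J.: On ideals of subsets of the plane and on Cohen reals. J. Symbolic Logic **51**, 560–569 (1986)
4. Dellacherie, C.: Quelques résultats sur les maisons de jeux analytiques. Séminaire de Probabilités XIX, Lecture Notes in Math. **1123**, 222–229. Berlin: Springer 1985
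5. Elekes, M., Vidnyánszky, Z.: Haar null sets without $G_\delta$ hulls. Israel J. Math. **209**, 199–214 (2015)
6. Halmos, P.R., Savage, L.J.: Application of the Radon–Nikodym theorem to the theory of sufficient statistics. Ann. Math. Statist. **20**, 225–241 (1949)
7. Heilmann, W.-R.: Solving a general discounted dynamic program by linear programming. Z. Wahrscheinlichkeitstheorie verw. Gebiete **48**, 339–346 (1979)
8. Hernández-Lerma, O., Lasserre, J.B.: Discrete-Time Markov Control Processes: Basic Optimality Criteria. New York: Springer 1996
9. Kechris, A.S.: Classical Descriptive Set Theory. New York: Springer 1995
10. Kechris, A.S., Louveau, A., Woodin, W.H.: The structure of $\sigma$-ideals of compact sets. Trans. Amer. Math. Soc. **301**, 263–288 (1987)
11. Michael, E.: Continuous selections I. Ann. of Math. **63**, 361–382 (1956)
12. Strauch, R.E.: Negative dynamic programming. Ann. Math. Statist. **37**, 871–890 (1966)
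13. Yu, H.: On linear programming for constrained and unconstrained average-cost Markov decision processes with countable action spaces and strictly unbounded costs. arXiv:1905.12095 (2019)
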